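# A short proof of the convergence rate for kernel regression with functional covariates and multivariate response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omar and Wang stated a pointwise rate of almost complete convergence for kernel regression of a vector on a functional covariate. We give a short, self-contained proof for independent, identically distributed data, under their small ball, moment, Hölder and kernel conditions. The proof consists of one scalar Chernoff bound, a fourth moment bound for the sample covariance, and Cramer's rule. It covers the componentwise estimator and, when the response has nonsingular covariance, the covariance-weighted estimator in the matrix ratio form analysed by those authors. The bandwidths are deterministic and each satisfies the usual condition, but they may have different orders, with the least favourable one giving the rate. The row-sum normalisation which also appears in their paper is shown to be inconsistent in general.

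**Keywords:** Functional regression; Multivariate response; Matrix weights; Small ball probability; Chernoff bound; Almost complete convergence

## 1 Introduction

Consider first the example treated by Omar and Wang (2019), in which the fat, water and protein contents of a piece of meat are predicted from its absorbance spectrum. The three responses are strongly correlated, and they need not require the same amount of smoothing. This suggests a kernel estimator with one bandwidth for each response and with the inverse covariance matrix built into the weights. The weights are then matrices, and each of them depends on the whole sample. Theorem 3.1 of Omar and Wang asserts that such an estimator retains the rate known for a scalar response. (Our numbering and comments refer to their manuscript dated November 18, 2017.)

Two approaches to rates of this kind are standard. Ferraty and Vieu (2006) study the numerator and the denominator separately. They bound the bias, estimate centred moments of all orders, apply Bernstein's inequality to each sum, and recombine the results by a quotient rule. Omar and Wang follow this plan. The other approach, used for instance by Lian (2012) in a more general dependent setting, conditions on the covariates. It needs one concentration argument for the weighted errors and another for the number of observations near the point of interest. It also uses the fact that the weights form a probability vector, which is not available for matrix weights.

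A different device appears in work on large deviations: a ratio with positive denominator exceeds a given level exactly when a single sum is positive. Cherfi (2011), continuing the work of Louani (1999) on real covariates, applies it to functional regression with a scalar response and a fixed level. The idea is much older; see Fieller (1932) and Huber (1964).

In this paper we use that device at a level tending to zero, together with the exponential method of Bernstein and Chernoff (1952). One estimate then controls the ratio and shows that its denominator is positive. The centred moment calculation, the appeal to Bernstein's inequality, the separate study of the denominator and the quotient rule all disappear. For matrix weights, we divide each estimating equation by its own kernel sum. The resulting system has bounded coefficients and a determinant bounded away from zero, so no limit of the weight matrix has to be identified.

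Section 2 defines the estimators and Section 3 contains the whole proof. Section 4 gives two examples which explain how the statement has to be read, and Section 5 concludes.

## 2 Model and Estimation

The pairs $(\mathcal X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(\mathcal X,Y)$. The covariate lies in a semi-metric space $(\mathcal F,d)$, and $Y_i=(y_{i1},\dots,y_{iq})^t\in\mathbb R^q$ with $q$ fixed. We write

$$Y_i=r(\mathcal X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathcal X_i)=0,$$

and estimate $r=(r_1,\dots,r_q)^t$ at a fixed point $x\in\mathcal F$. Given a kernel $K$, deterministic bandwidths $h_1,\dots,h_q$ and a symmetric positive definite matrix $A$, put

$$k_{il}=K\big(h_l^{-1}d(x,\mathcal X_i)\big),\qquad \mathbf K_i=\operatorname{diag}(k_{i1},\dots,k_{iq}),\qquad \Omega_i=\mathbf K_i^{1/2}A\,\mathbf K_i^{1/2}.$$

The estimator is

$$\hat r(x)=\Big(\sum_{i=1}^n\Omega_i\Big)^{-1}\sum_{i=1}^n\Omega_iY_i. \tag{1}$$

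For related weighted estimators with a real covariate, see Welsh and Yee (2006) and Xiang et al. (2013). Two choices of $A$ concern us.

- **MRD.** With $A=I$, formula (1) is the componentwise estimator of Omar and Wang.
- **MRC.** With $A=\widehat V^{-1}$, where $\widehat V$ is the sample covariance matrix of the $Y_i$, formula (1) is the estimator written as $\hat r_2(x)\hat r_1^{-1}(x)$ in the proof of their theorem. Here $\Omega_i$ is their $(\mathbf K_i^{-1/2}\widehat V\mathbf K_i^{-1/2})^{-1}$, in a form which remains meaningful when some $k_{il}$ vanishes.

For MRC, the matrix $\Sigma=\operatorname{Cov}(Y)$ must be nonsingular. Otherwise some nontrivial linear combination of the responses is constant, so $\widehat V$ is almost surely singular and the estimator does not exist.

Section 2 of Omar and Wang describes MRC with a different normalisation, based on row sums. It does not agree with the ratio in their proof, and the theorem is false for it (Example 1 below). We therefore work with (1).

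## 3 Asymptotic properties

Let $B(x,s)=\{x':d(x,x')\le s\}$, and let $\|\cdot\|$ be the Euclidean norm. We use the hypotheses of Omar and Wang, which are needed only at the point $x$.

**(H1)** For a non-decreasing function $\phi_x$ and all $s>0$,
$$0<C_1\phi_x(s)\le P(\mathcal X\in B(x,s))\le C_2\phi_x(s).$$

**(H2)** $E(\|Y\|^j\mid\mathcal X)\le C_3\,j!$ for $j=2,3,\dots$

**(H3)** For some $b>0$ and all $x'\in\mathcal F$, $\ \|r(x')-r(x)\|\le C_4\,d^b(x,x')$.

**(H4)** (i) $K$ is positive on $[0,1)$, Lipschitz on $[0,1]$ and zero on $(1,\infty)$. If $K(1)=0$, it is also required that

(ii) $C_5\le K'\le C_6<0$ on $(0,1)$;

(iii) $\int_0^\gamma\phi_x(s)\,ds>C_7\gamma\phi_x(\gamma)$ for some $C_7>0$ and all small $\gamma>0$.

**(H5)** For each $l$, $\ h_l\to0$ and $\log n/(n\phi_x(h_l))\to0$.

Throughout, $n$ is sufficiently large, and $C$ denotes a deterministic constant which is independent of $n$ and may change between occurrences. We first prove the usual lower bound on the mean of the kernel (cf. Ferraty and Vieu, 2006, Lemma 4.4).

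**Result B1.** *Under H1 and H4 there is $c>0$ such that, for all small $\gamma>0$,*
$$EK\big(\gamma^{-1}d(x,\mathcal X)\big)\ge c\,P(\mathcal X\in B(x,\gamma)).$$

**Proof.** If $K(1)>0$, take $c=\min_{[0,1]}K$. Otherwise $K(u)\ge|C_6|(1-u)$ on $[0,1]$, and by Fubini's theorem the expectation is at least
$$\frac{|C_6|}{\gamma}\int_0^\gamma P(\mathcal X\in B(x,s))\,ds\ \ge\ \frac{|C_6|C_1C_7}{C_2}\,P(\mathcal X\in B(x,\gamma)).\qquad\square$$

The original theorem expresses the rate through a single bandwidth $h$, without specifying its relation to $h_1,\dots,h_q$. The following statement allows any bandwidths satisfying H5. Put
$$\delta_l=\sqrt{\frac{\log n}{n\phi_x(h_l)}},\qquad \rho_n=\max_{1\le l\le q}\,(h_l^b+\delta_l).$$

**Theorem 3.1** *Assume H1–H5. Let $\hat r(x)$ be given by (1), either with $A=I$, or with $A=\widehat V^{-1}$ and $\Sigma$ nonsingular. Then, with probability $1-O(n^{-2})$, the estimator is well defined and*
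$$\|\hat r(x)-r(x)\|\le C\rho_n. \tag{2}$$
*Consequently,*
$$\|\hat r(x)-r(x)\|=O(h^b)+O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_x(h)}}\right), \tag{3}$$
*where $h$ is a bandwidth attaining the maximum in $\rho_n$, or any sequence such that $h_l=O(h)$ and $\phi_x(h)=O(\phi_x(h_l))$ for all $l$.*

Relation (3) means that, for some constant, the probabilities that the error exceeds that constant times the sum of the two rates are summable in $n$. It is immediate from (2).

**Proof.** Let $N_l=\sum_ik_{il}$, $N=\operatorname{diag}(N_1,\dots,N_q)$ and $S=\sum_i\Omega_i$. We use two facts, proved below.

- By Lemma 3.2, a sum $\sum_iU_i$ over the observations in $B(x,h_l)$, divided by $N_l$, is within $C\delta_l$ of the bounded number $\mu=EU_1/Ek_{1l}$. Moreover $N_l>0$.
- By Lemma 3.3, the eigenvalues of $A$ lie in a fixed interval $[\lambda,1/\lambda]$ with $\lambda>0$. In particular $|A_{lm}|\le1/\lambda$.

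Each fact holds with probability $1-O(n^{-2})$. We use them a fixed number of times and work on the intersection of the corresponding events.

Put $M=N^{-1}S$. In the order of symmetric matrices, $A\succeq\lambda I$ gives $S\succeq\lambda\sum_i\mathbf K_i=\lambda N$. Hence $S$ is invertible and
$$\det M=\det\big(N^{-1/2}SN^{-1/2}\big)\ge\lambda^q. \tag{4}$$
By (1), the error solves the system $M\{\hat r(x)-r(x)\}=v$, where
$$M_{lm}=A_{lm}\frac{\sum_i\sqrt{k_{il}k_{im}}}{N_l},\qquad v_l=\sum_{m=1}^qA_{lm}\frac{\sum_i\sqrt{k_{il}k_{im}}\,\{y_{im}-r_m(x)\}}{N_l}.$$

Since $K$ is bounded and $k_{il}$ vanishes when $\mathcal X_i\notin B(x,h_l)$, Lemma 3.2 applies to both fractions. For the first it gives $|M_{lm}|\le C$. For the second, conditioning on $\mathcal X_1$ and using H3 and Result B1,
$$|\mu|=\frac{\big|E\big[\sqrt{k_{1l}k_{1m}}\,\{r_m(\mathcal X_1)-r_m(x)\}\big]\big|}{Ek_{1l}}\le\frac{C_4\sup K}{c}\,h_l^b,$$
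so that $|v_l|\le C(h_l^b+\delta_l)\le C\rho_n$. By Cramer's rule and (4), every component of $\hat r(x)-r(x)$ is at most $q!\,C^q\lambda^{-q}\rho_n$ in absolute value. This proves (2). $\square$

**Lemma 3.2** *Assume H1, H2, H4 and H5, and fix $l$. Let $U_i=g_n(\mathcal X_i,Y_i)$, where $g_n$ is a non-random measurable real function, and suppose that*
$$|U_i|\le L(1+\|Y_i\|)\,\mathbf 1\{\mathcal X_i\in B(x,h_l)\}$$
*with $L$ independent of $n$. Then $\mu=EU_1/Ek_{1l}$ is bounded in $n$, and with probability at least $1-2n^{-2}$,*
$$\Big|\sum_{i=1}^nU_i-\mu N_l\Big|<C\delta_lN_l. \tag{5}$$
*Since the inequality is strict, it includes the assertion $N_l>0$.*

**Proof.** Write $B=B(x,h_l)$ and $p=P(\mathcal X\in B)$. By H2, $E(\|Y\|\mid\mathcal X)\le\sqrt{2C_3}$, and summing the exponential series gives $E(e^{\|Y\|/2}\mid\mathcal X)\le C$. Thus $E|U_1|\le Cp$, while $Ek_{1l}\ge cp$ by Result B1. So $\mu$ is bounded.

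For $0<t\le1$ and either choice of sign, set
$$Z_i=a\{\pm(U_i-\mu k_{il})-tk_{il}\},$$
where $a>0$, independent of $n$ and $t$, is so small that $|Z_i|\le\frac12(1+\|Y_i\|)\mathbf 1\{\mathcal X_i\in B\}$. Then
$$EZ_1=-at\,Ek_{1l}\le-actp,\qquad E\big(e^{|Z_1|}-1\big)\le Dp,$$
for a constant $D$ independent of $n$ and $t$, which we take to be at least $ac$.

For $0\le\theta\le1$, comparison of power series gives $e^{\theta z}\le1+\theta z+\theta^2(e^{|z|}-1)$. Take $\theta=act/(2D)$ and $\kappa=(ac)^2/(4D)$. By Markov's inequality and independence,
$$P\Big(\sum_iZ_i\ge0\Big)\le\big(Ee^{\theta Z_1}\big)^n\le\big(1-\theta actp+\theta^2Dp\big)^n\le e^{-\kappa npt^2}.$$
Now choose $t=\delta_l\sqrt{2/(\kappa C_1)}$, which is at most $1$ by H5. By H1 the last bound is at most $n^{-2}$. If $\sum_iZ_i<0$ for both signs, then $|\sum_iU_i-\mu N_l|<tN_l$, which is (5). $\square$

**Lemma 3.3** *Under H2, for either choice of $A$ in Theorem 3.1 there is $\lambda>0$ such that, with probability $1-O(n^{-2})$, the matrix $A$ exists and its eigenvalues lie in $[\lambda,1/\lambda]$.*

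**Proof.** Only $A=\widehat V^{-1}$ needs an argument, and we use Cantelli's fourth moment bound. Let $\xi_i$ be $y_{il}$ or $y_{il}y_{im}$, minus its expectation. By H2,
$$E\Big(\sum_i\xi_i\Big)^4=nE\xi_1^4+3n(n-1)(E\xi_1^2)^2=O(n^2).$$
Hence $P(|n^{-1}\sum_i\xi_i|>\eta)=O(n^{-2})$ for every fixed $\eta>0$. Up to a factor tending to one, $\widehat V$ is a fixed continuous function of the first and second sample moments, whose value at the true moments is $\Sigma$. Therefore, with probability $1-O(n^{-2})$, the operator norm of $\widehat V-\Sigma$ is at most half the least eigenvalue of $\Sigma$. The claim follows. $\square$

For MRD, and in particular for a scalar response, $M=I$. The theorem is then just Lemma 3.2 with $U_i=k_{il}\{y_{il}-r_l(x)\}$, together with the bound on $\mu$.

For MRC, the original proof handles the normalised weights as independent variables with mean one, although they are matrices which all contain $\widehat V$. That difficulty does not arise here, because $A$ stands outside every sum to which Lemma 3.2 is applied. The only matrix inequality needed is (4), a simple relative of the inequalities of Schur and Oppenheim for entrywise products.

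Finally, H4(ii) was used only to obtain $K(u)\ge|C_6|(1-u)$. Under H4(iii), the proof therefore also covers the Epanechnikov kernel, which is proportional to $1-u^2$ and fails H4(ii) near zero.

## 4 Examples

The two examples below play no part in the proof. They show why the normalisation and the meaning of $h$ have to be specified.

In both, $\mathcal F=C[0,1]$, $d(x',x'')=|x'(0)-x''(0)|$, $x=0$ and $K(u)=1-u$ on $[0,1]$. The variable $\mathcal X(0)$ has the standard Laplace distribution, so we may take $\phi_x(s)=1-e^{-s}\sim s$. We let $q=2$, and the errors are independent of the covariates and centred normal with covariance $V$, where
$$V^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Then H1–H4 hold with $b=1$ for every bounded Lipschitz $r$.

**Example 1.** The row-sum version of MRC is
$$\tilde r(x)=\sum_iW^{-1/2}\,\Omega_i\,W^{-1/2}Y_i,$$
where $W$ is the diagonal matrix of row sums of $\sum_i\Omega_i$. Take $r\equiv(1,0)^t$ and $h_1=h_2=n^{-1/2}$. Since $\Omega_i=k_{i1}\widehat V^{-1}$, we have
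$$\tilde r(x)=\widehat R^{-1/2}\,\widehat V^{-1}\widehat R^{-1/2}\,\hat r(x),$$
where $\widehat R$ is the diagonal matrix of row sums of $\widehat V^{-1}$. Almost surely $\widehat V\to V$ and $\widehat R\to3I$, and $\hat r(x)\to(1,0)^t$ by Theorem 3.1. Hence
$$\tilde r(x)\to(2/3,\,1/3)^t\ne r(x).$$
So this version can be inconsistent under H1–H5, even with equal bandwidths and a constant regression function.

**Example 2.** Consider MRD with $r(x')=(\min\{d(x,x'),1\},\,0)^t$ and $h_2=n^{-1/3}$. With $h=h_2$, the rate in (3) would be $n^{-1/3}\sqrt{\log n}$. Let $T$ be the first component of $\hat r(x)$, whose target is $0$.

*Case I: $h_1=n^{-1/6}$.* Apply Lemma 3.2 with $U_i=k_{i1}y_{i1}$. Here $\mu\sim h_1/3$ and $\delta_1=o(h_1)$, so $T\sim n^{-1/6}/3$ almost surely. Thus (3) fails with the smallest bandwidth.

*Case II: $h_1=n^{-1/2}$.* Let $\nu$ be the number of covariates in $B(x,h_1)$, so that $\nu/\sqrt n\to1$ in probability. Given the covariates, $T$ is normal whenever it is defined, with variance
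$$V_{11}\sum_ik_{i1}^2\big/N_1^2\ \ge\ V_{11}/\nu$$
by the Cauchy–Schwarz inequality. Since $n^{-1/3}\sqrt{\log n}=o(n^{-1/4})$, it follows that $P(|T|\le Cn^{-1/3}\sqrt{\log n})\to0$ for every $C$. Thus (3) fails with the largest bandwidth.

## 5 Conclusion

Under H1–H5, the rate stated by Omar and Wang holds for the componentwise estimator and, when the response covariance is nonsingular, for the covariance-weighted estimator (1). All the kernel sums are handled by one inequality for a sum with negative mean, and the coupling between responses is handled by a determinant bound. No relation between the bandwidths is required, provided the rate is expressed through the least favourable one. The result is pointwise and concerns deterministic bandwidths. Uniform rates and bandwidths chosen by cross-validation would need further arguments.
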